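\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Self-Poisoning with the Feedback Loop Closed:\\
Time-Uniform Certified Admission and the Optimal Reserve Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An out-of-distribution (OOD) detector that fills a memory bank with its own
unlabelled decisions can poison that bank. The existing certificate freezes the
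admission score and bounds only the limiting impurity. We show that the score
need not be frozen. One gate, wrapped around any detector, keeps impurity at
most $\delta$ at all times with probability $1-\eta$, under adaptive adversarial
contamination. It also admits every epoch of proposals that is clean by a fixed
margin and covers at least a fraction $r$ of the stream. Over $k$ epochs of
doubling length, the number of clean reference points necessary and sufficient
for this is $\Theta\bigl((\sqrt k+\log(1/\eta))/(\delta r)\bigr)$. For frozen
scores, and for feedback that only enlarges the proposal region, the term
$\sqrt k$ disappears and the horizon is infinite. The upper bound rests on a
leakage inequality for log-concave randomization, which also answers $k$ adaptive
statistical queries to accuracy $\alpha$ from
$O\bigl((\sqrt k+\log(1/\eta))/\alpha^2\bigr)$ samples. The lower bound holds for
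every gate, including gates that use the whole unlabelled stream.
\end{abstract}

\section{Introduction}\label{sec:intro}

A test-time adaptive detector learns from points that it has labelled itself.
Dictionary methods store the stream points that look most anomalous and score
later points against the store \citep{oodd}. Each in-distribution (ID) point
stored by mistake makes its neighbours look more anomalous, so mistakes can
compound. \citet{bala} calls this self-poisoning and measures it by the impurity
$\rho_t$, the ID fraction of the bank after batch $t$. The only trusted resource
against it is a reserve of $m$ ID points collected before deployment.

\paragraph{The known certificate gives up adaptive admission.}
The central guarantee of \citet[Theorem~9 and Corollary~10]{bala} concerns
WARDEN, a gate whose admission score never reads the bank.\footnote{A later
version of that preprint is listed under a different title. We had access only
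to the July 2026 version, and all comparisons refer to it.} With high probability,
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\rho_t\le \bar W/r_0 ,
\end{equation}
where $\bar W$ bounds the expected number of wrong admissions per batch and $r_0$
is the long-run number of admissions per batch. This leaves three gaps. The bound
is asymptotic, and that paper leaves a time-uniform guarantee open. It is not the
impurity budget $\delta$, and it says nothing when $r_0\le\bar W$. Finally, the
detector may not use what it has learned to decide what to learn next.

\paragraph{The loop can stay closed.}
Our gate, ESCROW, holds the detector's proposals and audits them against the
reserve at the end of each epoch. The detector may be retrained on the bank in
any way after every batch. Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\[
\Pr\bigl(\rho_t\le\delta\ \text{ for all } t\bigr)\ge1-\eta .
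\]
On the same event the gate releases every epoch whose proposals are numerous
enough and clean by a fixed margin.

\paragraph{Feedback has a price, and we determine it.}
Each admission decision reveals something about the reserve, and a detector that
reads the bank can eventually overfit it. Let the epochs double in length from
$t_1$ up to a horizon $T$, and let $r$ be the smallest proposal rate that the gate
must serve. The smallest reserve for which any gate works is
\begin{equation}\label{eq:headline}
m^*\;\asymp\;\frac{\sqrt{\log(2T/t_1)}+\log(1/\eta)}{\delta r}
\end{equation}
(Corollary~\ref{cor:threshold}). The upper and lower bounds match up to constants
in all four parameters at once.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item \textbf{A leakage inequality for a reused reserve}
(Section~\ref{sec:theory}): the costs of adaptivity and of confidence add
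(Theorem~\ref{thm:leak}), whereas in the bounds of \citet{dagankur} and
\citet{blanc} they multiply (Corollary~\ref{cor:ada}).
\item \textbf{ESCROW: certified admission in closed loop}
(Section~\ref{sec:gate}): a time-uniform impurity bound with a power guarantee,
for every detector and every adversary (Theorem~\ref{thm:main}).
\item \textbf{Lower bounds for all gates} (Section~\ref{sec:lower}): the reserve
size is optimal, the reserve must be private, and delayed admission cannot in
general be avoided (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{What we do not claim.}
ESCROW filters a detector's proposals and does not make a poor detector better.
The constants are explicit but large, and the dependence on the cleanliness margin
is not claimed to be optimal. The paper contains no experiments.

\section{Related work}\label{sec:related}

\paragraph{Certificates for adaptive banks.}
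The problem, the reserve and the adversarial model come from \citet{bala}.
Table~\ref{tab:compare} compares the guarantees. That paper analyses ungated
banks through a scalar admission kernel. We assume no kernel, so our certificate
also covers detectors that are supercritical in its sense. It proposes stopped
e-BH as a route to time-uniform guarantees. We take another route and do not
settle questions about e-BH itself.

\begin{table}[t]
\centering\small
\caption{Impurity certificates. Reserve sizes are orders of magnitude for a fixed
margin and doubling epochs.}\label{tab:compare}
\begin{tabular}{lllll}
\toprule
gate & feedback & impurity bound & clean epochs admitted & optimal reserve\\
\midrule
WARDEN & none & $\limsup\rho_t\le\bar W/r_0$ & not guaranteed & not studied\\
ESCROW & none, or nested & $\sup\rho_t\le\delta$ & all &
 $\log(1/\eta)/(\delta r)$\\
ESCROW & arbitrary & $\sup\rho_t\le\delta$ & all up to epoch $k$ &
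 $(\sqrt k+\log(1/\eta))/(\delta r)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Conformal selection.}
Impurity is a false discovery proportion. For fixed scores there are
calibration-conditional p-values \citep{bates} and simultaneous bounds on this
proportion \citep{katsevich,song}, and the frozen case of our theorem is close in
spirit to these. \citet{mary} study how large a null sample must be.
\citet{marandon} and \citet{gui} learn the score from the data, but they select
from one fixed test pool. The online methods of \citet{humbert} and \citet{lu}
receive labels after their decisions. Our nested case uses the classical principle
of sequentially determined statistically equivalent blocks \citep{tukey,fraser}.

\paragraph{Adaptive data analysis.}
Reusing a sample for adaptively chosen queries is the subject of \citet{dwork}.
For $k$ queries, accuracy $\alpha$ and failure probability $\eta$,
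\citet{dagankur} use $O(\sqrt{k\log(1/(\alpha\eta))}/\alpha^2)$ samples when
$\alpha\eta$ is not too small. \citet{blanc} uses
$O(\sqrt{k\log(k/\eta)\log(1/\eta)}/\alpha^2)$ samples and is more accurate on rare
events, as are the mechanisms of \citet{feldmansteinke}. Placed inside our gate,
these bounds would already give the order $\sqrt k$ for fixed $\eta$, at least up
to logarithms. They give at best $\sqrt{k\log(1/\eta)}$ jointly, which does not
yield \eqref{eq:headline}. \citet{gribelyuk} address the dependence on $\alpha$,
where the benchmark is $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. That rate is better
than ours for small $\alpha$. Our gain concerns the logarithms and the confidence
at fixed accuracy, which is the regime that admission needs.

\paragraph{Sources of the techniques.}
Controlling overfitting by information goes back to \citet{russozou} and others.
Our last step, by Cauchy--Schwarz, is the order-two Sibson-information bound of
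\citet{esposito}. Dominating a conditioned product law by a tilted product law is
in the spirit of \citet{csiszar}, and the successive tilts resemble multiplicative
weights \citep{hardtrothblum}. The resulting composition theorem is, to our
knowledge, new. The lower bound uses interactive fingerprinting with one-time pads
\citep{hardtullman,steinkeullman} and the score of \citet{tardos}. Those theorems
do not apply directly, because a gate also sees a mostly ID stream that can be
exponentially longer than its reserve. Our construction makes that stream useless.

\section{Setting and the reserve-reuse problem}\label{sec:setting}

\paragraph{Protocol.}
Features lie in a Euclidean space $\cX$, the ID law $P$ is unknown, and
$Pf:=\int f\,dP$. The reserve $R=(R_1,\dots,R_m)$ is i.i.d.\ from $P$. We treat the
detector and the adversary together as the \emph{environment}. For batch $t$ it
chooses a measurable rule $S_t$ that maps $\cX^K$ to subsets of $\{1,\dots,K\}$. It
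also chooses which of the $K$ slots hold outliers, and their values. The other
slots are filled with fresh independent draws from $P$, which gives the batch
$X_t$. The points indexed by $S_t(X_t)$ are \emph{proposed}.

The environment may use $P$, its own random numbers, all earlier batches with
their labels, and all earlier admissions. The reserve is \emph{private} unless we
say that it is \emph{public}, in which case the environment may use it too. A
\emph{gate} sees the reserve, the rules and the batches, but no labels. It may move
a proposed point to the bank at any time from its arrival on. An empty bank has
$\rho_t=0$.

\paragraph{Clean epochs.}
Fix times $0=t_0<t_1<\cdots$ and epochs $I_j=\{t_{j-1}+1,\dots,t_j\}$. Let $A_{t,i}$
be the set of $x\in\cX$ such that slot $i$ would be proposed if its value in $X_t$
were replaced by $x$. Let $C_j$ be the number of proposals in epoch $j$ and $W_j$
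the number of these that are ID. The \emph{ID load} of the epoch is
\[
L_j:=\sum_{t\in I_j}\sum_{i=1}^K P(A_{t,i}).
\]
For a rule that flags points one at a time, this is the false-positive rate summed
over the slots. An auditor who knew $P$ could compute $L_j$ and use it to bound the
unobserved $W_j$. Fix a budget $\delta$, a rate $r$ and a margin $\eps$, all in
$(0,1]$. Epoch $j$ is \emph{busy} if $C_j\ge rK|I_j|$. It is \emph{clean} if it is
busy and $L_j\le(1-\eps)\delta C_j$.

\begin{definition}[Certified gate]\label{def:cert}
Let $\eta\in(0,1)$ and $1\le k\le\infty$. A gate is certified for $k$ epochs if, for
every $P$ and every environment, both of the following hold on an event of
probability at least $1-\eta$. \emph{Soundness:} $\rho_t\le\delta$ for all $t$.
\emph{Power:} for every clean epoch $j\le k$, at least half of its proposals are in
the bank at time $t_j$.
\end{definition}

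Soundness is required on all streams, busy or not. WARDEN does not have this
property. On a stream without outliers its impurity is $1$ from its first
admission on.

\paragraph{Two restricted classes.}
An environment is \emph{frozen} if there is a fixed score $s:\cX\to\mathbb R$ such
that every $A_{t,i}$ has the form $\{s>\tau\}$ or $\{s\ge\tau\}$. The thresholds may
vary arbitrarily. WARDEN's selection rule is frozen, because the e-BH decision for
a point is monotone in that point's score. An environment is \emph{nested} if it
proposes the points that fall in a region $A_t$, with
$A_1\subseteq A_2\subseteq\cdots$. One example proposes every point that has a high
base score or lies within a fixed distance of the current bank.

\section{A leakage theory for a reused reserve}\label{sec:theory}

\subsection{The audit process}

Consider $k$ rounds with answers in a finite set $\mathcal Y$. In round $j$ a query
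$f_j:\cX\to[0,1]$ is determined by the earlier answers $Y_1,\dots,Y_{j-1}$. Put
$N_j=\sum_{i\le m}f_j(R_i)$. Given $R$ and the past, the answer $Y_j$ equals $y$
with probability $p(y\mid N_j)$.

\begin{assumption}[Log-concave response]\label{ass:lc}
For every $y\in\mathcal Y$, the function $N\mapsto p(y\mid N)$ is continuous and
log-concave on $[0,m]$. It is allowed to vanish.
\end{assumption}

The cost of one round is measured by
\begin{equation}\label{eq:gamma}
\Gamma:=\sup_{\mu\in[0,m]}\sum_{y\in\mathcal Y}\gamma_y(\mu),\qquad
\gamma_y(\mu):=\sup_{N\in[0,m]}p(y\mid N)\,e^{-(\sqrt N-\sqrt\mu)^2/2}.
\end{equation}
This is close to $1$ when the response changes little over one Poisson standard
deviation of $N$.

\subsection{Adaptivity and confidence add}

\begin{theorem}[Leakage inequality]\label{thm:leak}
Under Assumption~\ref{ass:lc}, let $E_y\subseteq\cX^m$ be a measurable set for each
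transcript $y\in\mathcal Y^k$, and let $Y=(Y_1,\dots,Y_k)$. Then
\[
\Pr(R\in E_Y)\;\le\;\Gamma^k\,\max_{y}\sqrt{P^m(E_y)} .
\]
\end{theorem}

Given a transcript, the reserve points are dependent, which obstructs a direct
induction. The proof (Appendix~\ref{app:theory}) shows that the squared likelihood
of the transcript is nevertheless dominated by a multiple of a product density.
Log-concavity preserves this domination from one round to the next.

\begin{corollary}[Adaptive statistical queries]\label{cor:ada}
Let $\alpha,\eta\in(0,1)$ and $m\ge\bigl(50\sqrt k+4\log(1/\eta)\bigr)/\alpha^2$. Put
$h=\alpha m/2$. Round $N_j$ at random to a neighbouring point $y\in h\mathbb Z$, with
probability $\cos^2\bigl(\pi(N_j-y)/(2h)\bigr)$ for $|N_j-y|\le h$. Then for any $k$
adaptively chosen queries, with probability at least $1-\eta$,
$|Y_j/m-Pf_j|\le\alpha$ for all $j$.
\end{corollary}

For example, take $\alpha$ fixed and $\eta=e^{-\sqrt k}$. Then $O(\sqrt k)$ samples
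suffice, where the bound of \citet{dagankur} asks for order $k^{3/4}$. Throughout
the paper $\pi$ is the circle constant.

\section{ESCROW: certified admission in closed loop}\label{sec:gate}

\paragraph{Algorithm (ESCROW).}
Put $\nu=\delta rm$, $a=(1-\frac34\eps)\nu$ and $b=(1-\frac12\eps)\nu$. For each
epoch $j\le k$:
\begin{enumerate}[leftmargin=1.6em,itemsep=0pt,topsep=2pt]
\item Hold the proposals until time $t_j$. If the epoch is not busy, discard them.
\item Otherwise compute $N_j=\sum_{l\le m}f_j(R_l)$, where
$f_j=\frac r{C_j}\sum_{t\in I_j}\sum_{i\le K}\mathbf 1_{A_{t,i}}$.
\item Admit all the proposals with probability $\cos^2\vartheta(N_j)$, and discard
them otherwise. Here $\vartheta$ equals $0$ up to $a$, equals $\pi/2$ from $b$ on,
and is linear in between.
\end{enumerate}
Nothing is admitted after epoch $k$. In a busy epoch $f_j$ takes values in $[0,1]$
and $Pf_j=rL_j/C_j$. Computing $N_j$ only requires running the detector's rules
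with a reserve point swapped into a slot. An epoch therefore costs one query,
however often the detector changes during it.

\begin{lemma}[The load controls wrong proposals]\label{lem:load}
Suppose that
\begin{equation}\label{eq:length}
|I_j|\ge\frac{192\log(4j^2/\eta)}{\eps^2\delta r}\qquad\text{for all }j.
\end{equation}
Then in every environment, even with a public reserve, with probability at least
$1-\eta/2$,
\[
W_j\le(1+\eps/8)L_j+\eps\delta rK|I_j|/8\qquad\text{for all }j .
\]
\end{lemma}

\begin{theorem}[Time-uniform certified admission]\label{thm:main}
Assume \eqref{eq:length}. In each of the following cases ESCROW is certified for
$k$ epochs, with all proposals of every clean epoch admitted.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The environment is arbitrary, $k<\infty$, and
$m\ge400\bigl(\sqrt k+\log(2/\eta)\bigr)/(\eps^2\delta r)$.
\item The environment is frozen, the reserve may be public, $k=\infty$, and
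$m\ge3072\log(16/\eta)/(\eps^2\delta r)$.
\item The environment is nested, $k=\infty$, and $m$ is as in (ii).
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:gate}) shows that each admitted epoch has impurity at
most $\delta$ on its own. A capped bank can therefore evict whole epochs and keep
the certificate. The contamination rate need not be known, since one may take the
smallest $r$ that the reserve and the epoch lengths support.

\begin{remark}[Comparison with WARDEN]
Case (ii) has the frozen score and the reserve-reading adversary of \citet{bala}.
Let WARDEN supply the proposals. On the reserve event used for \eqref{eq:old} we
have $L_j\le\bar W|I_j|$. A busy epoch is thus admitted in full whenever
\eqref{eq:old}, evaluated at that epoch's rate $C_j/|I_j|$, is at most
$(1-\eps)\delta$. When \eqref{eq:old} is larger or vacuous, the bank still has
impurity at most $\delta$. For a reserve too small for (ii), one can instead admit
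the busy epochs with $\bar W|I_j|\le(1-\eps/4)\delta C_j$. On the same reserve event,
Lemma~\ref{lem:load} then gives both conclusions for every $m$.
\end{remark}

\section{The reserve cannot be smaller: an impossibility theorem}\label{sec:lower}

\begin{theorem}[Lower bounds for all gates]\label{thm:lower}
Let $\delta,r,\eta\le1/8$ and $k<\infty$. Suppose that $\delta rKt_1\ge400$ and
$t_j\ge2t_{j-1}$ for all $j$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item A gate certified for $k$ epochs has $m\ge\sqrt k/(2240\,\delta r)$.
\item A gate certified for one epoch has $m\ge\log(1/\eta)/(96\,\delta r)$. This holds
even if the environment is required to be both frozen and nested.
\item With a public reserve and arbitrary environments, no gate is certified for
one epoch, whatever $m$ is.
\item If $K=1$, $\eps\le1/2$ and $\eta<\delta/16$, no gate that admits each point
either on arrival or never is certified for one epoch, whatever $m$ is.
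\end{enumerate}
\end{theorem}

In (i) the environment uses the gate's refusals to locate the reserve and then
steers its proposals around it. It also mixes in decoy outliers, so that the
unlabelled stream looks the same in clean and poisoned epochs
(Appendix~\ref{app:lower}).

\begin{corollary}[Optimal reserve size and lifetime]\label{cor:threshold}
Fix $\eps$ and let $\delta,r,\eta\le1/8$. Take
$t_1=\lceil400\log(16/\eta)/(\eps^2\delta r)\rceil$, $t_j=2^{j-1}t_1$ and $T=t_k$. The
smallest reserve for which some gate is certified for $k$ epochs satisfies
\eqref{eq:headline}. For frozen or nested environments it is of order
$\log(1/\eta)/(\delta r)$ for every $k\le\infty$. The constants depend only on
$\eps$.
\end{corollary}

Indeed, this schedule meets the hypotheses of Theorems~\ref{thm:main}
and~\ref{thm:lower}, and $k=\log_2(2T/t_1)$. Equivalently, once $\delta rm$ exceeds a
large multiple of $\log(1/\eta)$, a reserve of size $m$ supports arbitrary feedback
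for $t_1\exp\bigl(\Theta((\delta rm)^2)\bigr)$ batches. No finite reserve supports it
forever.

\section{Limitations and scope}\label{sec:limits}

(i) The reserve and the ID stream share one law, so ID drift is not treated.
(ii) ID points within a batch are independent here, while \citet{bala} allows
dependence. For a frozen rule that flags points one at a time, our proof uses only
their conditional marginal laws. (iii) An epoch is accepted or refused as a whole.
We do not try to salvage the clean part of a mixed epoch. (iv) Certification waits
for the end of an epoch. The detector may use held points at once, but the impurity
bound covers only the bank. (v) Theorem~\ref{thm:lower}(i) is a worst case over
environments and does not say that a particular nearest-neighbour detector overfits
its reserve. (vi) We do not determine the optimal constants or the optimal
dependence on $\eps$.

\appendix

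\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:leak}}

For $y_{1:j}\in\mathcal Y^j$ let $\ell(y_{1:j}\mid R)=\prod_{i\le j}p(y_i\mid N_i)$,
where $N_i$ is computed from the query determined by $y_{1:i-1}$. We construct
numbers $c(y_{1:j})\ge0$ and probability laws $Q_{y_{1:j}}$ on $\cX$ such that
\begin{equation}\label{eq:dom}
\ell(y_{1:j}\mid\cdot)^2\,dP^m\le c(y_{1:j})^2\,dQ_{y_{1:j}}^m
\quad\text{as measures on }\cX^m,\qquad
\sum_{y_{1:j}}c(y_{1:j})\le\Gamma^j .
\end{equation}
For $j=0$ take $c=1$ and $Q=P$. Now fix a prefix, with its number $c$, its law $Q$
and its next query $f$. Put $\mu=mQf$. Fix a next answer $y$ and write
$\gamma=\gamma_y(\mu)$. If $\gamma=0$, then $p(y\mid\cdot)\equiv0$ and we assign the
number $0$ and the law $Q$. Assume that $\gamma>0$.

\emph{An affine separator.} By \eqref{eq:gamma}, the concave function
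$2\log(p(y\mid N)/\gamma)$ lies below the convex function $(\sqrt N-\sqrt\mu)^2$ on
$[0,m]$. By continuity it is finite on an interval with nonempty interior. A concave
function below a convex one can be separated from it by an affine function when the
interiors of their domains meet \citep[Theorem~31.1]{rockafellar}. So there are real
$\lambda,\kappa$ with
\begin{equation}\label{eq:sandwich}
2\log\frac{p(y\mid N)}\gamma\le\lambda N+\kappa\le(\sqrt N-\sqrt\mu)^2
\qquad(0\le N\le m).
\end{equation}

\emph{The tilt adds no mass.} Define $dQ'=e^{\lambda f}dQ/Qe^{\lambda f}$ and
$Z=e^\kappa(Qe^{\lambda f})^m$. We have
$\KL(Q'\|Q)=\lambda Q'f-\log Qe^{\lambda f}$. The right inequality in
\eqref{eq:sandwich}, taken at $N=mQ'f$, gives
\[
\log Z=\lambda mQ'f+\kappa-m\KL(Q'\|Q)
\le m\Bigl[\bigl(\sqrt{Q'f}-\sqrt{Qf}\bigr)^2-\KL(Q'\|Q)\Bigr].
\]
Put $g=\sqrt{dQ'/dQ}$. The triangle inequality in $L^2(Q)$, the bound $0\le f\le1$
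and Jensen's inequality give
\[
\bigl(\sqrt{Q'f}-\sqrt{Qf}\bigr)^2\le Q\bigl[f(g-1)^2\bigr]\le2(1-Qg)
\le-2\log Qg\le\KL(Q'\|Q).
\]
Hence $Z\le1$.

\emph{Induction.} With $N=\sum_if(R_i)$, the left inequality in \eqref{eq:sandwich}
gives
\[
p(y\mid N)^2\,dQ^m\le\gamma^2e^{\lambda N+\kappa}\,dQ^m
=\gamma^2Z\,d(Q')^m\le\gamma^2\,d(Q')^m .
\]
Assign the number $c\gamma$ and the law $Q'$ to the extended prefix. Since
$\sum_y\gamma_y(\mu)\le\Gamma$, this proves \eqref{eq:dom}.

\emph{Conclusion.} By Cauchy--Schwarz and \eqref{eq:dom},
\[
\Pr(R\in E_Y)=\sum_{y\in\mathcal Y^k}\int_{E_y}\ell(y\mid\cdot)\,dP^m
\le\sum_y c(y)\sqrt{P^m(E_y)}\le\Gamma^k\max_y\sqrt{P^m(E_y)}.
\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:ada}}

We use the following consequence of Cauchy--Schwarz. For $s,\Lambda,u\ge0$ and $v>0$,
\begin{equation}\label{eq:cs}
(s+\Lambda u)^2e^{-u^2/v}\le(s^2+v\Lambda^2)(1+u^2/v)e^{-u^2/v}\le s^2+v\Lambda^2 .
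\end{equation}
The rounding probabilities sum to one and satisfy Assumption~\ref{ass:lc}. Each
$\sqrt{p(y\mid\cdot)}$ is Lipschitz with constant $\Lambda=\pi/(2h)$ and vanishes
outside $(y-h,y+h)$. Put $u=|N-\mu|$ and $d_y=(|y-\mu|-h)_+$. If $p(y\mid N)>0$, then
$u\ge d_y$ and
\[
\sqrt{p(y\mid N)}\le\sqrt{p(y\mid\mu)}+\Lambda(u-d_y),\qquad
\frac{(\sqrt N-\sqrt\mu)^2}2\ge\frac{u^2}{8m}\ge\frac{d_y^2+(u-d_y)^2}{8m}.
\]
By \eqref{eq:cs}, $\gamma_y(\mu)\le p(y\mid\mu)+8m\Lambda^2e^{-d_y^2/(8m)}$. Put
$w=\alpha^2m\ge50$, so that $h^2\ge8m$. On each side of $\mu$ the successive values
of $d_y$ are at least $0,0,h,2h,\dots$. Hence
$\sum_ye^{-d_y^2/(8m)}\le2(2+\sum_{i\ge1}e^{-i^2})<5$, and
$\Gamma\le1+40m\Lambda^2\le1+400/w$.

Condition on the analyst's random numbers. Let $E_y$ be the event that
$|N_j-mPf_j|>h$ for some query along $y$. Hoeffding's inequality gives
$P^m(E_y)\le2ke^{-w/2}$. By Theorem~\ref{thm:leak},
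\[
\log\Pr(R\in E_Y)\le\frac{400k}w+\frac12\log(2k)-\frac w4
\le(8+1-12.5)\sqrt k+\log\eta\le\log\eta .
\]
Outside this event $|Y_j-mPf_j|\le2h=\alpha m$ for all $j$. \hfill$\square$

\section{Proofs for Section~\ref{sec:gate}}\label{app:gate}

\subsection{Proof of Lemma~\ref{lem:load}}

Let $Ku_t$ be the number of ID proposals in batch $t$, and let
$Kv_t=\sum_iP(A_{t,i})$. Both $u_t$ and $v_t$ lie in $[0,1]$. Write $\E_t$ for
expectation given the reserve, the past, and the environment's choices for batch
$t$. Given also the other slots, an ID slot $i$ is proposed with probability
$P(A_{t,i})$. Hence $\E_tu_t\le\E_tv_t$.

Put $\beta=\eps/8$, $\lambda=\beta/3$ and $\Delta_t=\lambda(u_t-(1+\beta)v_t)$. Then
$|\Delta_t|\le1$ and $\Delta_t^2\le\lambda^2(u_t+(1+\beta)^2v_t)$. Therefore
\[
\E_te^{\Delta_t}\le1+\E_t\Delta_t+\E_t\Delta_t^2
\le1+(3\lambda^2-\lambda\beta)\,\E_tv_t=1 .
\]
Multiply over $t\in I_j$ and apply Markov's inequality. The claimed bound fails in
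epoch $j$ with probability at most $\exp(-\eps^2\delta r|I_j|/192)\le\eta/(4j^2)$.
These probabilities sum to less than $\eta/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Reduction to the audits.} Put $f_j=0$ for an epoch that is not busy. Put
$\mu_j=mPf_j$ and $z=\eps^2\nu$. Say that audit $j$ is \emph{misled} if
\[
\bigl(\mu_j\le(1-\eps)\nu\text{ and }N_j>a\bigr)\quad\text{or}\quad
\bigl(\mu_j>(1-\eps/4)\nu\text{ and }N_j<b\bigr).
\]
Suppose that no audit is misled and that the event of Lemma~\ref{lem:load} holds. In
a busy epoch $\mu_j=\nu L_j/(\delta C_j)$. A clean epoch therefore has $N_j\le a$ and
is admitted. An admitted epoch is busy and has $N_j<b$, so
$L_j\le(1-\eps/4)\delta C_j$ and
\[
W_j\le(1+\eps/8)(1-\eps/4)\delta C_j+\eps\delta C_j/8\le\delta C_j .
\]
The bank is always a union of admitted epochs, so $\rho_t\le\delta$ for all $t$. It
remains to show in each case that some audit is misled with probability at most
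$\eta/2$.

\emph{Case (i).} Condition on the environment's random numbers and on an i.i.d.\
array that supplies the ID draws of the stream. These are independent of $R$. Each
$f_j$ is now a function of the earlier audit outcomes, as in
Section~\ref{sec:theory}. The responses $\cos^2\vartheta$ and $\sin^2\vartheta$ are
continuous. They are log-concave, because $\log\cos$ and $\log\sin$ are concave on
$(0,\pi/2)$ and join the constant pieces with slope zero.

As a function of $\sqrt N$, the angle $\vartheta$ is Lipschitz with constant
$\Lambda=\pi\sqrt b/(b-a)$, and $\Lambda^2\le16\pi^2/z$. Applying \eqref{eq:cs} with
$u=|\sqrt N-\sqrt\mu|$ and $v=2$ gives $\gamma_y(\mu)\le p(y\mid\mu)+2\Lambda^2$. Thus
$\Gamma\le1+4\Lambda^2\le e^{632/z}$.

Let $N$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. Chernoff's
bound gives $\Pr(N\ge c)\le e^{-H}$ for $c\ge\mu$ and $\Pr(N\le c)\le e^{-H}$ for
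$c\le\mu$, where $H=c\log(c/\mu)-c+\mu\ge(\sqrt c-\sqrt\mu)^2$. Both
$\sqrt a-\sqrt{(1-\eps)\nu}$ and $\sqrt{(1-\eps/4)\nu}-\sqrt b$ are at least
$\eps\sqrt\nu/8$. So an audit with a fixed query is misled with probability at most
$e^{-z/64}$. By Theorem~\ref{thm:leak} and $z\ge400(\sqrt k+\log(2/\eta))$,
\[
\Pr(\text{some audit is misled})\le e^{632k/z}\sqrt k\,e^{-z/128}
\le e^{(1.58+1-3.125)\sqrt k}\cdot\frac\eta2\le\frac\eta2 .
\]

\emph{A band for uniform samples.} Let $n(u)$ count the points in $[0,u]$ among $m$
independent uniform variables on $[0,1]$, and put $\beta=\eps/8$. We claim that if
$z\ge3072\log(16/\eta)$, then with probability at least $1-\eta/2$,
\begin{equation}\label{eq:band}
|n(u)-mu|\le\beta(mu+\nu)\qquad\text{for all }u\in[0,1].
\end{equation}
For $i\ge0$ put $u_i=\min(2^i\nu/m,1)$ and $s_i=\beta2^i\nu/4$. By Bernstein's
inequality, $|n(u_i)-mu_i|\le s_i$ except with probability
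$2e^{-\beta^22^i\nu/48}$. In that case $n(u_i)\le2^{i+1}\nu$. The
Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} says that the empirical
distribution function of $n$ points has uniform error above $x$ with probability at
most $2e^{-2nx^2}$. Applied given $n(u_i)$, it yields
$\sup_{u\le u_i}|n(u)-n(u_i)u/u_i|\le s_i$ except with probability
$2e^{-\beta^22^i\nu/16}$.

Together these give $|n(u)-mu|\le\beta2^{i-1}\nu$ on $[0,u_i]$. Taking the least $i$
with $mu\le2^i\nu$ gives \eqref{eq:band}. The total failure probability is at most
$4\sum_{i\ge0}e^{-2^iz/3072}\le8e^{-z/3072}\le\eta/2$.

Write $N(A)$ for the number of reserve points in $A$, and suppose that
\begin{equation}\label{eq:sets}
|N(A_{t,i})-mP(A_{t,i})|\le\beta\bigl(mP(A_{t,i})+\nu\bigr)\qquad\text{for all }t,i.
\end{equation}
Each $f_j$ is a nonnegative combination of these indicators with total weight at
most one, so $|N_j-\mu_j|\le\beta(\mu_j+\nu)$. If $\mu_j\le(1-\eps)\nu$, then
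$N_j\le(1-\eps)\nu+2\beta\nu=a$. If $\mu_j>(1-\eps/4)\nu$, then
$N_j\ge(1-\beta)\mu_j-\beta\nu\ge b$. So no audit is misled, and it suffices to derive
\eqref{eq:sets} from \eqref{eq:band}.

\emph{Case (ii).} Write $s(R_l)=G^{-1}(1-U_l)$, where $G^{-1}$ is the quantile function
of $s$ under $P$ and the $U_l$ are independent and uniform. An upper level set $A$ of
$s$ corresponds to an initial interval of $[0,1]$ of length $P(A)$. Hence $N(A)$ equals
$n(P(A))$ or its left limit. Thus \eqref{eq:band} implies \eqref{eq:sets} for all
upper level sets at once, however they are chosen.

\emph{Case (iii).} Condition as in case (i), and also on the uniform variables that
randomize the audits. Then $A_t$, and with it $u_t=P(A_t)$, is a deterministic function
of $N(A_1),\dots,N(A_{t-1})$. Put $A_0=\emptyset$. Specify which reserve points lie in
each of $A_1,\dots,A_{t-1}$. This is a product event. By nesting, the points outside
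$A_{t-1}$ are then i.i.d.\ from $P(\cdot\mid A_{t-1}^c)$. So, given the earlier counts,
\[
N(A_t)-N(A_{t-1})\sim
\mathrm{Bin}\Bigl(m-N(A_{t-1}),\ \frac{u_t-u_{t-1}}{1-u_{t-1}}\Bigr),
\]
with increment zero if $u_{t-1}=1$. The counts $n(u_t)$ of a uniform sample obey the
same recursion when $u_t$ is the same function of the earlier counts. The sequences
$(u_t,N(A_t))_t$ and $(u_t,n(u_t))_t$ therefore have the same law, and
\eqref{eq:sets} holds with probability at least $1-\eta/2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\theta=8\delta\le1$ and $B_j=rK|I_j|$, so that $B_j\ge400/\delta\ge3200$.
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\bigl(\mathrm{Bin}(n,\theta)<7\delta n\bigr)\le\frac8{\delta n}\le0.04
\qquad\text{whenever }n\ge B_j/2 .
\end{equation}
A certificate holds for each $P$, so it also holds on average over a random $P$.

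\subsection{Proof of (i)}

\emph{The ID law.} Take an integer $M\ge100(m+Kt_k)$. Identify a finite subset of
$\cX$ with $\{o\}\cup(\{1,\dots,M\}\times\{0,1\}^k)$. Draw $v(1),\dots,v(M)$
independently and uniformly from $\{0,1\}^k$, and call $(d,v(d))$ the \emph{atom} of
index $d$. Put
\[
p_{\rm out}=2r(2-\theta)\le\tfrac12,\qquad
q=\frac{2r\theta}{1-p_{\rm out}}\le32\delta r\le\tfrac12 .
\]
Let $P$ give mass $1-q$ to $o$ and mass $q/M$ to each atom. Let $H$ be the set of
indices that occur in the reserve. Then $\E|H|\le mq$.

\emph{The stream.} In epoch $j$ the slots are independent. With probability
$2r(1-\theta)$ a slot is an outlier equal to a uniformly chosen atom. With probability
$2r$ it is an outlier equal to a uniformly chosen atom with bit $j$ flipped. Otherwise
it is ID. This has two consequences.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item A slot shows $o$ with probability $1-4r$. Otherwise it shows a uniform index
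$d$, the bits $v_i(d)$ for $i\ne j$, and an independent fair bit in position $j$.
\item Given $v$ and the values shown, the slots that show an atom are ID independently
with probability $\theta$.
\end{enumerate}

\emph{The rules.} For each $j$ draw $\omega_j$ uniformly from $(0,\pi/2)$ and put
$p_j=\sin^2\omega_j$. Draw independent $\mathrm{Bernoulli}(p_j)$ bits $\sigma_{jd}$ for
$d\le M$, and put $\phi_{jd}=(\sigma_{jd}-p_j)/\sqrt{p_j(1-p_j)}$. Each index has a
score, starting from $Z_d(0)=0$. Index $d$ is \emph{active} in epoch $j$ if it has not
appeared in the stream in an earlier epoch and $|Z_d(j-1)|\le10\sqrt k$. Throughout
epoch $j$ the environment proposes the points in
\[
A^{(j)}=\bigl\{(d,x):\ d\text{ is active},\
x_j=v_j(d)\oplus\sigma_{jd}\oplus1\bigr\}.
\]
An active atom lies in $A^{(j)}$ exactly when $\sigma_{jd}=1$. Let $V_j=1$ if fewer than
half of the epoch's proposals are in the bank at time $t_j$, and $V_j=0$ otherwise.
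Set
\[
Z_d(j)=Z_d(j-1)+V_j\,\phi_{jd}\,\ind{d\text{ is active in epoch }j}.
\]
After epoch $k$ nothing is proposed. This environment does not use the reserve.

\emph{Step 1: the gate can read only the bits of its reserve.} Let $\cF_{j-1}$ be
generated by the reserve and by everything that occurred before epoch $j$. Let $H_j$ be
the set of indices in $H$ that are active in epoch $j$. For active $d\notin H$ the bit
$v_j(d)$ has not yet been used. Given $\cF_{j-1}$, these bits are uniform, and are
independent of each other and of all bits in other positions. They therefore mask the
corresponding $\sigma_{jd}$ in $A^{(j)}$. By (a), the law of the values shown in epoch
$j$ involves neither $v_j(\cdot)$ nor $\sigma_j=(\sigma_{jd})_d$. Hence
\begin{equation}\label{eq:view}
\Pr(V_j=1\mid\cF_{j-1},\omega_j,\sigma_j)=F_j\bigl((\sigma_{jd})_{d\in H_j}\bigr)
\end{equation}
for an $\cF_{j-1}$-measurable function $F_j$.

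\emph{Step 2: most indices stay active.} Given $\omega_j$, the $\phi_{jd}$ are
independent with mean $0$ and variance $1$. By \eqref{eq:view}, given the reserve and
for $d\notin H$, the score $Z_d$ is a martingale with $\E Z_d(k)^2\le k$. By
Kolmogorov's inequality it ever leaves $[-10\sqrt k,10\sqrt k]$ with probability at most
$0.01$. The expected fraction of inactive indices in any epoch is thus at most
$0.01+(m+Kt_k)/M\le0.02$. This fraction exceeds $1/4$ with probability at most $0.08$.

\emph{Step 3: the gate must respond to the bits.} Consider two other environments.
Both act as above before epoch $j$. In epoch $j$ one sets all $\sigma_{jd}=0$ and the
other sets all $\sigma_{jd}=1$. By \eqref{eq:view}, $\Pr(V_j=1)$ equals
$\E F_j(\mathbf 0)$ in the first and $\E F_j(\mathbf 1)$ in the second. In both, if at
least $3/4$ of the indices are active, then by (a) $C_j$ is conditionally binomial with
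mean in $[1.5B_j,2B_j]$. So the epoch fails to be busy with probability at most
$0.08+8/B_j\le0.0825$.

In the first environment $L_j=0$, so a busy epoch is clean. The power requirement
gives $\E F_j(\mathbf 0)\le\eta+0.0825<1/4$.

In the second environment every proposal of epoch $j$ is an atom. Suppose that the
epoch is busy and $V_j=0$. Then the bank holds $n\ge B_j/2$ of its proposals, chosen
without seeing their labels. By (b) and \eqref{eq:cheb}, at least $7\delta n$ of them
are ID except with probability $0.04$. The number of earlier proposals is
stochastically dominated by $\mathrm{Bin}(Kt_{j-1},2r)$, whose mean is at most $2B_j$
because $t_{j-1}\le|I_j|$. It exceeds $2.5B_j$ with probability at most
$8/B_j\le0.0025$. Outside these exceptions,
\[
\rho_{t_j}\ge\frac{7\delta n}{n+2.5B_j}\ge\frac{7\delta}6>\delta .
\]
Soundness gives $1-\E F_j(\mathbf 1)\le\eta+0.0825+0.04+0.0025\le1/4$. Therefore
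\begin{equation}\label{eq:gap}
\E\bigl[F_j(\mathbf 1)-F_j(\mathbf 0)\bigr]\ge\tfrac12\qquad(1\le j\le k).
\end{equation}

\emph{Step 4: responding exposes the reserve.} Let $F$ be a function of finitely many
independent $\mathrm{Bernoulli}(p)$ bits $\sigma_d$, where $p=\sin^2\omega$. Then
\[
\frac{d}{dp}\E_pF=\E_p\Bigl[F\sum_d\frac{\sigma_d-p}{p(1-p)}\Bigr],\qquad
\frac{dp}{d\omega}=2\sqrt{p(1-p)} .
\]
Hence $\frac d{d\omega}\E_pF=2\,\E_p[F\sum_d\phi_d]$. Averaging over $\omega$ gives
$\E[F\sum_d\phi_d]=(F(\mathbf 1)-F(\mathbf 0))/\pi$. With \eqref{eq:view} and
\eqref{eq:gap}, in the original environment,
\[
\E\sum_{d\in H}Z_d(k)=\sum_{j\le k}\E\Bigl[V_j\sum_{d\in H_j}\phi_{jd}\Bigr]
\ge\frac k{2\pi}.
\]
On the other hand, a score stops moving once it leaves $[-10\sqrt k,10\sqrt k]$, so
$Z_d(k)\le10\sqrt k+\max_j|\phi_{jd}|$. The $\phi_{jd}$ are independent of the reserve,
and $\E\max_j|\phi_{jd}|\le(\sum_j\E\phi_{jd}^2)^{1/2}=\sqrt k$. Thus
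$k/(2\pi)\le11\sqrt k\,mq$. Since $q\le32\delta r$ and $704\pi<2240$, this proves (i).
\hfill$\square$

\subsection{Proofs of (ii), (iii) and (iv)}

\emph{A two-point stream.} Fix a point $x\ne o$. For $\theta'\in[0,1]$ define world
$\theta'$ as follows. Each slot is independently an outlier at $x$ with probability
$2r(1-\theta')$. The law $P$ gives mass $q'=2r\theta'/(1-2r(1-\theta'))$ to $x$ and the
rest to $o$. The rule always proposes exactly the copies of $x$, so it is frozen and
nested. In every world a slot shows $x$ with probability $2r$. Each copy of $x$ is ID
with probability $\theta'$, independently of the other copies and of all that the gate
sees. By Chebyshev's inequality, epoch $1$ is busy with probability at least $0.99$.

\emph{Part (ii).} In world $0$ the reserve consists of copies of $o$ and $L_1=0$. So
with probability at least $0.99-\eta$ the gate admits at least $B_1/2$ points by time
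$t_1$. In world $\theta$ the reserve consists of copies of $o$ with probability
$(1-q')^m$, and on that event the gate behaves as in world $0$. By \eqref{eq:cheb} and
$q'\le32\delta r\le1/2$,
\[
\eta\ge(1-q')^m(0.99-\eta-0.04)\ge\tfrac12e^{-64\delta rm}.
\]
As $\log(1/(2\eta))\ge\frac23\log(1/\eta)$ for $\eta\le1/8$, the claim follows.

\emph{Part (iii).} Use the construction of (i) with $k=1$, and declare the indices in
$H$ inactive from the start. An environment that sees the reserve can do this. Step~2
already counted these indices as inactive, so \eqref{eq:gap} still holds. But now $H_1$
is empty and $F_1(\mathbf 1)=F_1(\mathbf 0)$, a contradiction.

\emph{Part (iv).} In world $\delta/8$ we have $q'\le\delta r/3$, so a busy epoch is
clean. A certified gate therefore admits some point with probability at least $1/2$.
The first point it admits enters the bank alone and is ID with probability $\delta/8$.
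Hence $\sup_t\rho_t=1$ with probability at least $\delta/16>\eta$, a contradiction.
\hfill$\square$

\end{document}
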